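# Switching Among Melds Instead of Blending Outputs: Lower Bounds and Schedules Under a Dwell Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a nonlinear system has more candidate outputs than inputs and their set points conflict, a controller can either blend the outputs into a compromise or switch among square feedback-linearizing selections (melds). We study the factor by which the best switching signal with dwell time $\tau$ enlarges the errors of the compromise, output by output, in the worst case over set points. We assume a small constant mismatch near an equilibrium, a common relative degree $r$, and common gains with real poles. For every deck of outputs the factor is at least $1+\nu\beta(\tau)$. Here $\nu+1$ is the size of the largest minimal dependent set of outputs, and $\beta(\tau)$ is the largest rise of the closed-loop step response within time $\tau$. We construct schedules that attain this bound for every deck when $r=1$, and for every $r$ when $\nu$ equals the number of inputs. In the remaining cases the excess over one is determined within a factor $\sqrt{12r}$. For a planar 3R manipulator the factor is exactly $1+3\beta(\tau)$.

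## I. Introduction

A system with $p$ inputs can in general hold only $p$ outputs at their set points. If there are more outputs, some error is unavoidable. Least-squares and task-priority controllers [3] distribute this error by blending all outputs into one compromise.

Mizzoni, van Goor, Bazzana and Franchi [1] proposed an alternative. From a *deck* of candidate outputs they activate one square feedback-linearizing selection, a *meld*, at a time. They prove that under a sufficiently long dwell time every error returns to at most $N+\epsilon$ before each switch. The constant $N$ bounds the mismatch of the inactive references when a meld is tracked perfectly, and they point out that a longer dwell time does not reduce it.

The constant $N$ describes the equilibria of the individual melds, and these can all be much worse than a good compromise. A signal that switches before the state settles can stay between them and do better. This suggests the question:

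> *How close to a blended compromise can switching among melds come, if every meld must stay active for at least $\tau$ seconds?*

We call the worst-case ratio of the errors, taken output by output, the *price* $\kappa(\tau)$ of the deck. We study it for small constant mismatch near an equilibrium, with a common relative degree $r$ and common gains with real poles, the slowest being $-\alpha$. With $\nu$ and $\beta$ as in the abstract, the results are:

1. *A limit on all switching signals:* every deck has $\kappa(\tau)\ge1+\nu\beta(\tau)$.
2. *A schedule adapted to the deck:* every deck has $\kappa(\tau)\le1+\nu(1-e^{-\alpha\tau})$. This equals the lower bound when $r=1$.
3. *A schedule adapted to the gains:* every deck has $\kappa(\tau)\le1+p\beta(\tau)$. This equals the lower bound when $\nu=p$.

The lower bound covers the exogenous signals of [1], whereas the upper bounds require the signal to be designed. None of the three factors involves the number of outputs or the conditioning of the melds.

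The switching guarantees of [1], and their use in [2], are sufficient conditions. For a single selection without switching, the worst-case factor $p+1$ is classical in interpolation and follows by maximizing a determinant [4], [5]. It is also classical that least-squares solutions are convex combinations of solutions of square subsystems [6], which suggests the factor one for infinitely fast switching. Our results describe the range between these two limits.

For positive dwell times, Lyapunov methods for switched affine systems give sufficient convergence regions [7], [8]. Rounding methods give tight additive bounds on the accumulated activation times of the modes [9]–[11]. Applied directly to melds, both lead to error bounds that grow with the distance between the meld equilibria. That distance can be arbitrarily large compared with the errors of the compromise.

Section II fixes the setting and Section III defines the price. Section IV proves the lower bounds. Section V constructs the two schedules and states the main result. Section VI applies it to the robot of [1].

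## II. Preliminaries

We use standard facts on feedback linearization from [12] and on polyhedra from [13].

### A. Deck, melds and control law

Consider the smooth system
$$\dot x=f(x)+\sum_{j=1}^p g_j(x)u_j,\qquad x\in\mathbb R^n,$$
with a deck of $q>p$ outputs $y_i=h_i(x)$ and an operating point $x^\circ$. Let $A_\Delta(x)$ be the $q\times p$ decoupling matrix of the deck. As in [1], a *meld* is a set $\sigma$ of $p$ outputs whose relative degrees sum to $n$ and whose decoupling matrix $A_\sigma(x^\circ)$ is nonsingular. A subscript $\sigma$ selects rows. We write $e=y^d-y$ for the errors and $D=d/dt$.

**Assumption 1 (Deck).** The point $x^\circ$ is an equilibrium for some constant input, all outputs have relative degree $r$ at $x^\circ$, and a meld exists.

This holds, with $r=2$, for a fully actuated mechanical system at rest whose outputs are configuration functions with nonzero, spanning gradients.

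**Assumption 2 (Gains).** While $\sigma$ is active, the linearizing feedback imposes $P(D)e_i=0$ for all $i\in\sigma$, where
$$P(s)=\prod_{l=1}^r(1+s/\alpha_l),\qquad 0<\alpha=\alpha_1\le\dots\le\alpha_r .$$

Both assumptions are in force throughout, except that Proposition 1 drops the second. A switching signal $\sigma(t)$, $t\ge0$, may use any meld. It has *dwell time* $\tau>0$ if each maximal interval on which it is constant has length at least $\tau$. It may stop switching.

### B. The step response

Let $\gamma$ be the impulse response of $1/P(s)$. It is a convolution of exponential densities, hence a log-concave probability density [14]. In particular, the sets $\{\gamma>c\}$, $c>0$, are nested bounded intervals. Define
$$\beta=\beta(\tau):=\max_t\int_t^{t+\tau}\gamma,\qquad \theta:=e^{-\alpha\tau}.$$
If $r=1$ then $\beta=1-\theta$. In general,
$$\frac{1-\theta}{\sqrt{12r}}\le\beta\le1-\theta. \tag{1}$$
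The right inequality holds because convolution with a probability measure cannot increase the largest mass of an interval of length $\tau$.

For the left one, $\gamma(t+t')\ge e^{-\alpha t'}\gamma(t)$ for $t'\ge0$, so $\beta\ge(1-\theta)\sup\gamma/\alpha$. The variance of $\gamma$ is at most $r/\alpha^2$, and a density bounded by $B$ has variance at least $1/(12B^2)$. Hence $\sup\gamma\ge\alpha/\sqrt{12r}$.

## III. The Price of a Deck

### A. Residuals and circuits

Fix a meld $\sigma^\circ$ and put $H=A_\Delta(x^\circ)A_{\sigma^\circ}(x^\circ)^{-1}$ and $V=\operatorname{im}H$. The melds are exactly the sets of $p$ independent rows of $H$. For $a\in\mathbb R^q$, the *residual*
$$R_\sigma a:=a-HH_\sigma^{-1}a_\sigma$$
is the unique point of $a+V$ that vanishes on $\sigma$.

**Definition 1 (Circuit).** A circuit is a minimal linearly dependent set of rows of $H$. The largest size of a circuit is denoted by $\nu+1$.

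Thus $1\le\nu\le p$. We have $\nu=p$ exactly when the deck contains $p+1$ outputs of which any $p$ form a meld.

The number $\nu$ can also be much smaller than $p$. Take agents on a line, one of them anchored, with relative positions along the edges of a connected graph as outputs. Melds are spanning trees and circuits are cycles. The graph $K_{2,k}$, $k\ge2$, has $p=k+1$ and $\nu=3$.

### B. Reduction to a filtered sequence of residuals

We regard $x^\circ$ as the compromise and write the set points as
$$y^d=h(x^\circ)+a. \tag{2}$$
A controller that holds the state at $x^\circ$ leaves the errors $a$. For a switching signal, define
$$E(t):=\int_0^t\gamma(t-t')\,R_{\sigma(t')}a\,dt'. \tag{3}$$

**Lemma 1.** Let $\mathcal K$ be a compact neighborhood of $x^\circ$ on which all melds are valid. There are $\rho_0,M>0$ such that, if $\|a\|\le\rho_0$ and $\|x(0)-x^\circ\|\le\rho_0$, then for every switching signal with any positive dwell time the state stays in $\mathcal K$ and
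$$\limsup_{t\to\infty}\|e(t)-E(t)\|\le M\|a\|^2 .$$

*Proof.* Let $z=y_{\sigma^\circ}-h_{\sigma^\circ}(x^\circ)$. Use the coordinates $\zeta=(z,\dot z,\dots,z^{(r-1)})$ on a small box. They vanish at the equilibrium $x^\circ$.

Every output is a function of $z$ alone. Indeed, if $z^{(k)}$ with $k\ge1$ were the highest derivative on which $h_i$ depends, the input would appear in $y_i^{(r-k)}$. Comparing decoupling matrices gives $y=h(x^\circ)+Hz+O(\|z\|^2)$.

Solving $P(D)e_\sigma=0$ for $z^{(r)}$ now yields
$$P(D)z=H_\sigma^{-1}a_\sigma+d,\qquad \|d\|=O(\|\zeta\|^2+\|\zeta\|\,\|a\|), \tag{4}$$
uniformly over the finitely many melds. The left side is a stable linear system that does not depend on $\sigma$. A suitably scaled quadratic Lyapunov function $W$ for it satisfies $\dot W\le-\|\zeta\|^2+c\|\zeta\|\,\|a\|$ along (4) for small $\zeta$, with $c$ independent of the signal.

Hence, for small $\|a\|$, a small sublevel set of $W$ is invariant and $\limsup\|\zeta\|=O(\|a\|)$. It follows that $\limsup\|d\|=O(\|a\|^2)$. Finally, substitute $z=\gamma*(H_\sigma^{-1}a_\sigma+d)+o(1)$ into $e=a-Hz+O(\|z\|^2)$. ∎

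**Definition 2 (Price).** The price $\kappa(\tau)$ is the infimum of the numbers $K$ with the following property. For every $a\in\mathbb R^q$, every $\delta>0$ and all sufficiently small $\varepsilon>0$, some signal with dwell time $\tau$ achieves
$$\limsup_{t\to\infty}|e_i(t)|\le\varepsilon\,(K|a_i|+\delta),\qquad i=1,\dots,q,$$
for the set points $h(x^\circ)+\varepsilon a$ and the initial state $x^\circ$.

By Lemma 1, bounding $\kappa$ amounts to comparing $\limsup|E_i|$ with $|a_i|$. Since the comparison is made for each output separately, it does not depend on units or on the weights of a cost function.

## IV. Limits on Arbitrary Switching Signals

The following construction leaves the signal with a dilemma. One output cannot absorb the whole mismatch. The other outputs of its circuit tolerate so little error that releasing any of them for one dwell time is just as harmful.

**Theorem 1.** For every deck and every $\tau>0$ there are a circuit $S$ and a vector $a$, with no zero entry on $S$, such that every signal with dwell time $\tau$ satisfies
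$$\limsup_{t\to\infty}|E_j(t)|\ge(1+\nu\beta)\,|a_j|\quad\text{for some }j\in S .$$

*Proof.* Label a largest circuit as $S=\{0,\dots,\nu\}$, with $\sum_{j\in S}\lambda_jH_j=0$ and all $\lambda_j\neq0$. Put $K=1+\nu\beta$ and define $a$ on $S$ by
$$\lambda_0a_0=1/K,\qquad \lambda_ja_j=\beta/K\quad(1\le j\le\nu).$$
Then $\sum_{j\in S}\lambda_jv_j=1$ for every $v\in a+V$. Call a meld *adapted* if it contains $\nu$ elements of $S$.

*Melds that are not adapted.* The solutions of $P(D)\phi=1$ on $[0,\tau]$ form a finite-dimensional affine space that does not contain zero. They therefore all satisfy $\max|\phi|\ge c_\tau$ for some $c_\tau>0$. Since $P(D)E=R_\sigma a$ while $\sigma$ is active, $|E_j|$ reaches at least $c_\tau|(R_\sigma a)_j|$ on every interval of length $\tau$ on which $\sigma$ is active.

If $\sigma$ is not adapted, some row $H_j$ with $j=j(\sigma)\in S$ lies outside the span of the rows in $\sigma\cap S$. Then $(R_\sigma a)_j$ is a nonconstant affine function of the entries of $a$ outside $S$. Finitely many such functions can be made simultaneously large in modulus. Choose these entries so that
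$$c_\tau|(R_\sigma a)_{j(\sigma)}|\ge K|a_{j(\sigma)}|$$
for every meld that is not adapted. The claim then holds for every signal that uses such a meld at arbitrarily late times.

*Adapted melds.* Suppose that eventually only adapted melds are used. If such a meld omits $j\in S$, its residual vanishes on $S\setminus\{j\}$, so $\lambda_j(R_\sigma a)_j=1$. Hence
$$\lambda_jE_j=\gamma*\chi_j+o(1),$$
where $\chi_j$ is the indicator of the times at which $j$ is omitted.

If some $j\ge1$ is omitted at arbitrarily late times, it is omitted on arbitrarily late intervals of length $\tau$. Then $\limsup\lambda_jE_j\ge\beta=K\lambda_ja_j$. Otherwise output $0$ is eventually always omitted, and $\lambda_0E_0\to1=K\lambda_0a_0$. ∎

**Remark 1.** In this instance $x^\circ$ is a least-squares compromise. The vector $a$ satisfies the normal equations for the weights $\lambda_j/a_j>0$ on $S$ and zero weights elsewhere.

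Growth with $p$ persists when the outputs are tuned separately. Consider the linear deck
$$z^{(r)}=u\in\mathbb R^p,\qquad y_j=z_j\ \ (1\le j\le p),\qquad y_0=-\textstyle\sum_j z_j, \tag{5}$$
with set points $y^d=a$ and $\sum_ja_j=1$. Then $\sum_je_j=1$ at all times, and each meld omits one output. Let $\xi_j=(e_j,\dot e_j,\dots,e_j^{(r-1)})$ be the error jet used in [1].

**Proposition 1.** For the deck (5), started at rest at $z=0$, every signal with dwell time $\tau$ satisfies the following.

1. Let $r=1$ and let the outputs have arbitrary gains $k_j\ge\alpha$. Put $K=1+p(1-\theta)$, $a_0=1/K$ and $a_j=(1-\theta)/K$ for $j\ge1$. Then $\limsup e_j\ge Ka_j$ for some $j$.
2. Let $r$ and the gains be arbitrary. Suppose $\|\xi_j(t)\|\le Ce^{-\alpha(t-t')}\|\xi_j(t')\|$, with $C\ge1$, whenever $j$ is active on $[t',t]$. For $a_j=1/(p+1)$, some $j$ has
$$\limsup_{t\to\infty}\|\xi_j(t)\|\ge\frac{(p+1)(1-\theta)}{C}\,a_j .$$

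*Proof.* (1) The errors remain nonnegative, because the active ones decay monotonically and the omitted one increases. After $j$ has been omitted for time $\tau$, the other errors sum to at most $\theta$, so $e_j\ge1-\theta$. If no $j\ge1$ is omitted at arbitrarily late times, then $e_0\to1$.

(2) Let $B$ bound all $\|\xi_j\|$ at all large times. If switching stops, then $B\ge1$. Otherwise consider a late switching instant $t$. The output omitted just before $t$ has error at most $B$. Every other output that is omitted infinitely often has been active since an earlier switching instant. These instants are distinct, so they precede $t$ by at least $\tau,2\tau,\dots$. The remaining errors tend to zero. Summing the errors gives
$$1\le B\big(1+C(\theta+\theta^2+\cdots)\big)\le\frac{BC}{1-\theta}.\qquad∎$$

## V. Guarantees on the Output Errors

Replacing $(H_i,a_i)$ by $(-H_i,-a_i)$ negates the $i$-th entry of every residual and preserves melds and circuits. When studying the residuals of a given $a$, we may therefore assume $a\ge0$. Both schedules use the polyhedron
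$$Q:=(a+V)\cap\mathbb R^q_{\ge0}.$$
It contains no line and has dimension at most $p$. The rows on which a vertex of $Q$ vanishes have rank $p$, so every vertex is a residual $R_\sigma a$.

### A. A schedule adapted to the deck

Maximizing a determinant, as in [4], controls the moduli of the entries of a residual. We also need their signs. The next proof discards bounds once they can no longer be violated, an idea taken from iterative rounding [15].

**Lemma 2.** For every $a\in\mathbb R^q$ there is a meld $\sigma$ such that $(R_\sigma a)_i$ lies between $0$ and $(\nu+1)a_i$ for every $i$.

*Proof.* Assume $a\ge0$. For a nonempty face $F$ of $Q$, put
$$J(F)=\{i:\ \sup_{v\in F}v_i>(\nu+1)a_i\}.$$
Call $F$ *good* if it contains a point $w$ with $w_i\le a_i$ for all $i\in J(F)$. The face $Q$ is good, with $w=a$. Take a minimal good face $F$, with such a point $w$, and write $J=J(F)$. If $J$ is empty, any vertex of $F$ proves the lemma. Suppose that $J$ is not empty.

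Let $Z$ be the set of coordinates that vanish identically on $F$. It is disjoint from $J$, and the direction space of $F$ is $U=\{d\in V:d_Z=0\}$.

No $d\in U$ is negative on all of $J$. Otherwise the ray from $w$ in direction $d$ would leave $F$. Its last point in $F$ would lie in a proper face $F'$. Since $J(F')\subseteq J$, that face would be good, contrary to minimality.

By Gordan's theorem of the alternative, there is a nonzero $\lambda\ge0$ supported in $J$ and orthogonal to $U$. Choose one with minimal support $S$. Every vector orthogonal to $U$ and supported in $S$ is a multiple of $\lambda$. If not, a linear combination with $\lambda$ would be nonnegative, nonzero and of smaller support.

Orthogonality to $U$ means that $\sum_i\lambda_iH_i$ lies in the span of the rows in $Z$. Let $Z_0\subseteq Z$ index a basis of that span. The rows in $S\cup Z_0$ then have exactly one linear dependency up to scale. Its support is a circuit containing $S$, so $|S|\le\nu+1$.

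Choose $i\in S$ maximizing $\lambda_ia_i$. For every $v\in F$,
$$\lambda_iv_i\le\lambda^\top v=\lambda^\top w\le\lambda^\top a\le(\nu+1)\lambda_ia_i .$$
This contradicts $i\in J$. ∎

We apply the lemma once in each *slot* $[k\tau,(k+1)\tau)$, $k=0,1,\dots$. The argument allows the mismatch to vary in time.

**Theorem 2.** Let $m:[0,\infty)\to\mathbb R^q$ be continuous with $|m_i(t)|\le\eta_i$, and let $\omega=\sup_{|t-t'|\le\tau}\|m(t)-m(t')\|_\infty$. Some signal with dwell time $\tau$ satisfies, for all $t$ and $i$,
$$\big|(\gamma*R_\sigma m)_i(t)\big|\le\big(1+\nu(1-\theta)\big)\eta_i+(1-\theta)\,\omega\max_\sigma\|R_\sigma\|_\infty. \tag{6}$$
In particular, for $m\equiv a$ it gives $|E_i(t)|\le(1+\nu(1-\theta))|a_i|$.

*Proof.* Let $\gamma_1(t)=\alpha e^{-\alpha t}$ and $X=\gamma_1*R_\sigma m$. Since $\gamma$ is the convolution of $\gamma_1$ with a probability measure, it suffices to bound $X$. Put $\bar m=\gamma_1*m$. Then $|\bar m_i|\le\eta_i$, and $X-\bar m\in V$ for every signal.

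Write $X_k=X(k\tau)$, and let $m_k$ be the average of $m$ over slot $k$ with weight proportional to $e^{\alpha t}$. Using $\sigma$ in this slot gives
$$X_{k+1}=\theta X_k+(1-\theta)R_\sigma m_k .$$
Choose $\sigma$ by applying Lemma 2 to
$$a^{(k)}=(1-\theta)m_k+\frac{\theta}{\nu+1}\big(\bar m(k\tau)-X_k\big).$$
The second term lies in $V=\ker R_\sigma$, so $X_{k+1}=\theta X_k+R_\sigma a^{(k)}$. The $i$-th entry of $X_{k+1}$ therefore lies between $\theta X_{k,i}$ and
$$\theta X_{k,i}+(\nu+1)a_i^{(k)}=\theta\,\bar m_i(k\tau)+(\nu+1)(1-\theta)\,m_{k,i}.$$
The last expression has modulus at most $K\eta_i$, where $K=1+\nu(1-\theta)$. As $X_0=0$, induction gives $|X_{k,i}|\le K\eta_i$ for all $k$.

For $0\le t\le\tau$, the point $e^{-\alpha t}X_k+(1-e^{-\alpha t})R_\sigma m_k$ lies on the segment from $X_k$ to $X_{k+1}$. It differs from $X(k\tau+t)$ by at most $(1-\theta)\omega\|R_\sigma\|_\infty$ in each entry. This proves (6). ∎

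**Remark 2 (Moving references).** Take a linear deck $z^{(r)}=u$, $y=Hz$, a $C^r$ reference $y^d(t)$ and any $C^r$ compromise trajectory $z^*(t)$. Put $m=P(D)(y^d-Hz^*)$. The vector $P(D)e$ lies in $m+V$ and vanishes on $\sigma$, so it equals $R_\sigma m$. If $|m_i|\le\eta_i$, then (6) bounds $\limsup|e_i|$. The schedule needs to know $m$ one slot ahead.

### B. A schedule adapted to the gains

Theorem 2 uses only the slowest pole. To exploit all poles we spread the slots of each meld evenly, using the most regular (Sturmian) splittings known from routing [16], [17]. The next lemma shows that each splitting costs at most $\beta$, even when it is applied to the irregular set left by earlier ones.

**Lemma 3.** Let $b_0,\dots,b_p\ge0$ have sum $1+p\beta$. The slots can be partitioned into sets $T_0,\dots,T_p$, possibly empty, such that $(\gamma*\mathbf 1_{T_j})(t)\le b_j$ for all $j$ and $t$.

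*Proof.* *Step 1: window bounds.* Call an integer-valued function $\mu$ with $0\le\mu(L)\le L$ a *window bound* for a set $T$ of slots if any $L$ consecutive slots contain at most $\mu(L)$ slots of $T$, for $L=0,1,\dots$. Let $\tilde\mu$ be its piecewise linear interpolant.

An interval of length $\ell\tau$ meets $T$ in measure at most $\tau\tilde\mu(\ell)$. To see this, write $\ell=L+\varphi$ with $L$ an integer and $0\le\varphi<1$. As the interval slides, the measure is piecewise linear, with breakpoints only where an endpoint meets a slot boundary. At those positions it is at most $\tau[(1-\varphi)\mu(L)+\varphi\mu(L+1)]$.

Let $\tau\ell(c)$ be the length of the interval $I_c=\{\gamma>c\}$. Integrating over $c$ gives
$$\gamma*\mathbf 1_T\le\Lambda(\mu):=\tau\int_0^\infty\tilde\mu(\ell(c))\,dc=\sum_{L\ge1}w_L\,\mu(L),$$
where $w_L=\tau\int_0^\infty(1-|\ell(c)-L|)_+\,dc\ge0$. These weights satisfy
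$$\sum_{L\ge1}Lw_L=\int_0^\infty|I_c|\,dc=1,\qquad \sum_{L\ge1}w_L=\int_0^\infty\min(|I_c|,\tau)\,dc\le\beta. \tag{7}$$
For the last inequality, recall that the $I_c$ are nested. Up to endpoints, some interval $I$ of length $\tau$ contains all the shorter ones and is contained in all the others. The integral then equals $\int_I\gamma$.

*Step 2: one splitting.* Let $T$ have window bound $\mu$, and let $b\ge0$. Number the slots of $T$ as $l=0,1,\dots$. For $\rho\in[0,1]$, put slot $l$ in $T'$ if $\lfloor(l+1)\rho\rfloor>\lfloor l\rho\rfloor$, and in $T''$ otherwise.

Any $k$ consecutive slots of $T$ contain between $\lfloor\rho k\rfloor$ and $\lceil\rho k\rceil$ slots of $T'$. Hence $T'$ and $T''$ have the window bounds
$$\mu'=\lceil\rho\mu\rceil,\qquad \mu''=\lceil(1-\rho)\mu\rceil=\mu-\lfloor\rho\mu\rfloor .$$
The map $\rho\mapsto\Lambda(\lceil\rho\mu\rceil)$ is nondecreasing, left-continuous and zero at $\rho=0$. Take the largest $\rho\in[0,1]$ at which it is at most $b$. Then $\gamma*\mathbf 1_{T'}\le b$.

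If $\rho=1$, the set $T''$ is empty. Otherwise $\Lambda(\lceil\rho'\mu\rceil)>b$ for $\rho<\rho'\le1$. As $\rho'\downarrow\rho$, the integer $\lceil\rho'\mu(L)\rceil$ tends to a limit not exceeding $\lfloor\rho\mu(L)\rfloor+1$. Dominated convergence and (7) give $b\le\Lambda(\lfloor\rho\mu\rfloor)+\beta$. Therefore
$$\Lambda(\mu'')\le\Lambda(\mu)-b+\beta. \tag{8}$$

*Step 3: iteration.* Start from all slots, with $\mu(L)=L$ and $\Lambda(\mu)=1$. Split off $T_1,\dots,T_p$ in turn with $b=b_1,\dots,b_p$, and call the remainder $T_0$. Either $T_0$ is empty, or (8) applies at every step and gives
$$\gamma*\mathbf 1_{T_0}\le1-\sum_{j\ge1}b_j+p\beta=b_0.\qquad∎$$

**Theorem 3.** For every $a\in\mathbb R^q$, some signal with dwell time $\tau$ that uses at most $p+1$ melds satisfies $|E_i(t)|\le(1+p\beta)|a_i|$ for all $t$ and $i$.

*Proof.* Assume $a\ge0$, so that $a\in Q$. Every point of $Q$ is a convex combination of vertices plus a recession direction, and recession directions of $Q$ are nonnegative. By Carathéodory's theorem there are melds $\sigma_0,\dots,\sigma_p$ and weights $\phi_j\ge0$ with sum one such that
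$$R_{\sigma_j}a\ge0,\qquad \sum_j\phi_jR_{\sigma_j}a\le a .$$
Apply Lemma 3 with $b_j=(1+p\beta)\phi_j$, and activate $\sigma_j$ on $T_j$. Then, entrywise,
$$0\le E=\sum_j(\gamma*\mathbf 1_{T_j})\,R_{\sigma_j}a\le(1+p\beta)\,a.\qquad∎$$

### C. Main result

The three theorems now transfer to the nonlinear closed loop.

**Theorem 4 (Price of switching).** Under Assumptions 1 and 2, for every deck and every $\tau>0$,
$$1+\nu\beta(\tau)\ \le\ \kappa(\tau)\ \le\ \overline K:=1+\min\big\{\nu(1-e^{-\alpha\tau}),\ p\beta(\tau)\big\}.$$
In particular:

1. If $r=1$, then $\kappa(\tau)=1+\nu(1-e^{-\alpha\tau})$.
2. If $\nu=p$, then $\kappa(\tau)=1+p\beta(\tau)$ for every $r$. This is the largest price of any deck with $p$ inputs and these gains.
3. In all cases, $\nu\beta(\tau)\le\kappa(\tau)-1\le\sqrt{12r}\,\nu\beta(\tau)$.

Moreover, let $\mathcal K$, $\rho_0$ and $M$ be as in Lemma 1, so that they do not depend on $\tau$. For the set points (2) with $\|a\|\le\rho_0$, and for $\|x(0)-x^\circ\|\le\rho_0$, some signal with dwell time $\tau$ keeps the state in $\mathcal K$ and achieves
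$$\limsup_{t\to\infty}|e_i(t)|\le\overline K|a_i|+M\|a\|^2,\qquad i=1,\dots,q .$$

*Proof.* The last statement follows from Lemma 1 and the better of Theorems 2 and 3. It implies $\kappa\le\overline K$.

For the lower bound, take $S$ and $a$ from Theorem 1 and scale $a$ by a small $\varepsilon$. By Lemma 1, every signal with dwell time $\tau$ has some $j\in S$ with
$$\limsup|e_j|\ge\varepsilon(1+\nu\beta)|a_j|-M\varepsilon^2\|a\|^2 .$$
If $K<1+\nu\beta$, this violates Definition 2 for $\delta<(1+\nu\beta-K)\min_{j\in S}|a_j|$ and small $\varepsilon$. Items 1–3 follow from the two bounds, from $\beta=1-\theta$ for $r=1$, and from (1). ∎

*a) The role of $N$.* For constant set points, the constant $N$ of [1] is, to first order, the largest $\|R_\sigma a\|_\infty$ over the scheduled melds. Take the deck (5) with $a_j=1/(p+1)$. Then $N=1$ whichever melds are scheduled, while Theorem 3 ultimately bounds every output error by $(1+p\beta)/(p+1)$. So $N$ is not a floor for the output errors. With fast switching they can be smaller by a factor approaching $p+1$.

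*b) Accuracy limits the dwell time from above.* A price of at most $1+\delta$ requires $\beta(\tau)\le\delta/\nu$. For $r=1$ and $0<\delta<\nu$, the exact condition is
$$\tau\le\frac1\alpha\ln\frac{\nu}{\nu-\delta}.$$
For every $r$, the price tends to $\nu+1$ as $\alpha\tau\to\infty$. At a fixed dwell time, very high gains therefore remove the worst-case benefit of switching.

*c) Outputs with priority.* Suppose the compromise satisfies some outputs exactly, so that $a_i=0$ on a set of independent rows. Every residual used by either schedule vanishes on this set, so every meld can be chosen to contain it. These outputs are then always active. Their errors converge to zero in the nonlinear system, without the second-order term.

## VI. Example with a 3R Robot

The planar manipulator of [1] has $p=3$ and $r=2$. Its seven outputs are the joint angles $q_1,q_2,q_3$ and the coordinates of two grippers. One of them is the tip coordinate
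$$y_{G_2}=l_1\sin q_1+l_2\sin(q_1+q_2)+l_3\sin(q_1+q_2+q_3).$$
Let $x^\circ$ be the rest state at the initial configuration $(0,\pi/4,0)$ of [1]. There the gradient of $y_{G_2}$ is
$$\Big(l_1+\tfrac{l_2+l_3}{\sqrt2},\ \tfrac{l_2+l_3}{\sqrt2},\ \tfrac{l_3}{\sqrt2}\Big).$$
It has no zero entry, so $\{q_1,q_2,q_3,y_{G_2}\}$ is a circuit and $\nu=3$ for all positive link lengths.

The gains of [1] give the polynomial $s^2+15s+15$, with real rates $\alpha_{1,2}=(15\mp\sqrt{165})/2$. Put $c_l=1-e^{-\alpha_l\tau}$. Then, for $t\ge0$,
$$\int_t^{t+\tau}\gamma=\frac{\alpha_2c_1e^{-\alpha_1t}-\alpha_1c_2e^{-\alpha_2t}}{\alpha_2-\alpha_1},$$
which is largest when $c_1e^{-\alpha_1t}=c_2e^{-\alpha_2t}$. Theorem 4 gives the exact price
$$\kappa(\tau)=1+3c_1\,(c_1/c_2)^{\alpha_1/(\alpha_2-\alpha_1)} .$$

| $\tau$ (s) | 0.01 | 0.1 | 0.5 | 2 | $\to\infty$ |
|---|---|---|---|---|---|
| $\kappa(\tau)$ | 1.03 | 1.26 | 2.16 | 3.62 | 4 |

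With a dwell time of 10 ms, four melds suffice to keep each of the seven errors at most 3% above that of the compromise, to first order. The shortest interval in the simulation of [1] is 2 s. At that dwell time there are set points for which no signal achieves a factor below 3.62.

## VII. Discussion

The price separates the influence of the deck from that of the gains. The deck enters the bounds only through $\nu$ and $p$, and the gains only through the step response. The conditioning of the charts, which drives the dwell-time condition of [1], affects the radius $\rho_0$ and the constant $M$ but not the first-order factor.

The results have several limits. For nonlinear decks they are local and concern constant set points. The upper bounds apply to output values and not to their derivatives. The schedules are computed from the compromise, and the hardest set points depend on $\tau$. Mixed relative degrees are not covered, and Proposition 1 is the only result for unequal gains or complex poles. Finally, for $r\ge2$ and $\nu<p$ we have not determined the price exactly, only its excess over one within the factor $\sqrt{12r}$.

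## VIII. Conclusions

We compared switching among melds with blending, for small constant mismatch, a common relative degree and common real-pole gains. In the worst case over set points, no signal with dwell time $\tau$ reproduces the errors of a compromise within a factor below $1+\nu\beta(\tau)$. A slot-by-slot rule attains this factor for every deck of relative degree one. Nested regular splittings attain it for every relative degree when $\nu=p$.

**Future directions.** (1) Whether $\kappa=1+\nu\beta$ also holds for $r\ge2$ and $\nu<p$. (2) The best price with separately tuned outputs when $r\ge2$. (3) Schedules that do not depend on the set points. (4) Moving references for nonlinear decks.
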